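# Tying the Band: What a Short Convolution Costs in Sparse Plus Low-Rank Toeplitz Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

SKI-TNN [1] approximates an $n\times n$ Toeplitz matrix by a short convolution plus a low-rank matrix. The low-rank term may break translation symmetry, but the banded term may not. We ask how much rank this weight tying wastes. Suppose that a Toeplitz contraction is within $\epsilon$ of an arbitrary matrix of bandwidth $m$ plus a matrix of rank $r$. We require the band to be a convolution and allow error $O(\epsilon)$. The worst-case answer changes at $rm\asymp n$. Below this threshold, rank $O(r)$ suffices. Above it, a filter twice as wide needs rank $\Theta(\min\{n,r\log(1/\epsilon)\})$, and the exponential decay bias is an extremal kernel. A filter of the original width needs rank $\sqrt{nr}$, up to logarithmic factors. The upper bounds assume no smoothness, symmetry, definiteness or incoherence. They rest on a matrix median that makes an approximately equivariant operator exactly equivariant, losing only constant factors in rank and error.

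## 1 Introduction

Toeplitz neural networks (TNNs) [2] mix tokens by applying a learned Toeplitz matrix $T$ to each channel. Moreno, Mei and Walters [1] accelerate this step by replacing $T$ with $T_{\rm sparse}+WAW^\top$. The first term is a 1D convolution with a short filter. The second is a rank $r$ matrix obtained by structured kernel interpolation (SKI) [3].

The two terms treat translation differently. An entry of $WAW^\top$ depends on where its two tokens sit relative to the inducing points. The residual near the diagonal therefore varies with position, and a convolution cannot cancel it. An arbitrary banded matrix could, with the same number of multiplications. Since the target is translation invariant, one might expect this freedom to be useless. For a convex model, averaging over shifts would prove it. But averaging shifted copies of a low-rank matrix gives no useful control of the rank. We thus ask: *how much more rank does a Toeplitz matrix need when its band has to be a convolution?*

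We make three contributions. 1) We prove upper bounds for every Toeplitz matrix. Tying costs a constant factor when $rm\le cn$, and a factor $O(\log(1/\epsilon))$ in general if the filter may double in width. 2) We show that the logarithm is necessary for every $r\ge 2n/m$, until the rank saturates. We also show that widening is necessary: without it, the worst-case rank jumps to about $\sqrt{nr}$. 3) We prove a rounding result for approximately equivariant operators, valid for any finite unitary group. The threshold is the natural operating point of SKI, since $rm\approx n$ says that the filter spans one gap between inducing points.

Section 2 discusses earlier work. Section 3 defines the two models and describes our constructions. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Related

Both kinds of band are in use. The precorrected FFT [4, 5] adds a position-dependent local correction to a grid approximation, and [6] adds a block diagonal correction to a Nyström approximation. Particle mesh Ewald [7] and SKI-TNN [1] use a translation invariant local term. We know of no earlier comparison between the best ranks that the two choices can achieve.

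The closest theory concerns structured low-rank approximation without a band. Kapralov et al. [8] show that a positive semidefinite Toeplitz matrix has a near-optimal Toeplitz approximation, with polylogarithmic overhead in rank and a small additive error. A related result for positive semidefinite Hankel matrices is in [9]. Decompositions into a circulant-type matrix plus low rank are known for particular kernels [10]. We instead impose the structure on the band, which can have full rank. General sparse plus low-rank decompositions are identifiable under incoherence [11]. The analysis in [1] assumes identifiability and leaves the Toeplitz case open.

Our rounding result descends from Wagner's theorem on almost invariant subspaces [12]. Kazhdan and Polishchuk [13] made that theorem effective and applied it to operators through their graphs, an idea that we reuse. Polishchuk and Ryan [14] obtained linear bounds. These results concern exact rank, whereas we must also tolerate a full-rank error of small norm. We do so by replacing graphs with quadratic forms and taking their log-determinant mean [15, 16].

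Our lower bounds use a multipoint variant of the Remez inequality on the circle [17]. One upper bound uses the Adamyan–Arov–Krein (AAK) theorem [18].

## 3 Modeling Approach

### 3.1 Preliminaries: free and tied bands

Matrices are complex and indexed from $0$, and $\|\cdot\|$ is the spectral norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $1\le m\le n/100$.

A kernel $k$ has symbol $\hat k(z)=\sum_t k(t)z^{-t}$ and Toeplitz matrix $T_n(\hat k)=(k(i-j))_{0\le i,j<n}$. A matrix has *bandwidth* $m$ if its entries vanish for $|i-j|>m$. A *convolution* is a banded Toeplitz matrix.

Let $\operatorname{rk}_\epsilon X$ be the number of singular values of $X$ exceeding $\epsilon$. This is the least rank of a matrix within $\epsilon$ of $X$. It is also the least codimension of a subspace on which $\|Xx\|\le\epsilon\|x\|$. It adds over direct sums and satisfies

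$$\operatorname{rk}_{a+b}(X+Y)\le \operatorname{rk}_aX+\operatorname{rk}_bY,\qquad \operatorname{rk}_{\|J\|\|J'\|a}(JXJ')\le\operatorname{rk}_aX .$$

We use these rules without comment.

**Definition 1.** The **free rank** $\mathsf{free}_m(T,\epsilon)$ is the minimum of $\operatorname{rk}_\epsilon(T-B)$ over all $B$ of bandwidth $m$. The **tied rank** $\mathsf{tied}_m(T,\epsilon)$ is the same minimum over convolutions of bandwidth $m$.

The low-rank term is unconstrained in both models. For real $T$, taking real parts gives real decompositions of at most twice the rank.

### 3.2 Tying a given band

Suppose that $\operatorname{rk}_\epsilon(T-B)\le r$. Because $T$ is Toeplitz, $B$ agrees with each of its shifts up to rank $2r$ and error $2\epsilon$. Because $B$ is banded, this rank is shared among about $n/m$ separated windows. Two typical windows therefore differ by rank $O(rm/n)$. If $rm/n$ is small, they differ by rank zero. Otherwise we need a median that respects shifts. Algorithm 1 summarizes the construction.

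> **Algorithm 1: From a free band to a convolution**
>
> **Given** a banded matrix $B$ with $\operatorname{rk}_\epsilon(T-B)\le r$.
>
> 1. Wrap each interior window of $8m$ rows of $B$ onto a cycle of length $8m$.
> 2. Take the median $Y$ of all windows and their rotations (Proposition 1). It is a circulant.
> 3. If $rm\le cn$, choose a window close to $Y$ and average its rotations.
> 4. Otherwise, set the large eigenvalues of $Y$ to zero and taper its kernel smoothly to lags $|t|<2m$.
>
> **Return** the convolution with the resulting kernel.

### 3.3 Two kernels that resist tying

Let $2n/m\le r\le n$, and set

$$\ell=\lfloor rm/(2n)\rfloor,\qquad h=\lfloor m/\ell\rfloor,\qquad \lambda=e^{-1/(\ell h)},\qquad \mu=\lambda^\ell .$$

The **decay kernel** is

$$k_{\rm dec}(t)=\frac{1-\mu}{1+\mu}\,\lambda^{|t|}\quad\text{if }\ell\mid t,\qquad k_{\rm dec}(t)=0\quad\text{otherwise}.$$

At $r=\lceil 2n/m\rceil$ we have $\ell=1$, so this is the normalized decay bias of [2] with $\lambda=e^{-1/m}$.

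The **echo kernel** is given by $k_{\rm echo}(m+\ell j)=2^{-j}$ for $j\ge1$, and is zero elsewhere. It is causal and starts just outside the band.

Both kernels have $\ell^1$ norm one. Their Toeplitz matrices $T_{\rm dec}$ and $T_{\rm echo}$ are thus contractions.

## 4 Theory

We first state the median used in Algorithm 1. We then give upper bounds in Section 4.1, lower bounds in Section 4.2, and an identifiability statement in Section 4.3.

**Proposition 1.** *Let $\mathcal G$ be a finite group of $N\times N$ unitary matrices. Let $X$ be a random matrix with finitely many values, whose law is invariant under conjugation by $\mathcal G$. Let $X'$ be an independent copy. For every $\delta>0$ there is a matrix $Y$ commuting with $\mathcal G$ such that*

$$\mathbb E\operatorname{rk}_{6\delta}(X-Y)\le16\,\mathbb E\operatorname{rk}_\delta(X-X').$$

*Proof.* See Appendix A. ∎

### 4.1 Upper bounds on the tied rank

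**Theorem 1.** *Let $T$ be an $n\times n$ Toeplitz matrix with $\|T\|\le1$. Let $0<\epsilon\le1/3$, and suppose that $\mathsf{free}_m(T,\epsilon)\le r\le n$.*

*(a) If $rm<n/4000$, then $\mathsf{tied}_m(T,C\epsilon)\le Cr$.*

*(b) In all cases, $\mathsf{tied}_{2m}(T,C\epsilon)\le Cr\log(1/\epsilon)$.*

*(c) In all cases, $\mathsf{tied}_m(T,C\epsilon)\le C\sqrt{nr\log(1/\epsilon)}\,\log(m/\epsilon)$.*

*Proof.* See Appendix B. ∎

No bound on the norms of the two free terms is assumed. In part (a), the convolution uses only diagonals that the free band uses, so a causal band stays causal.

### 4.2 Lower bounds on the tied rank

**Theorem 2.** *Let $2n/m\le r\le n$ and $0<\epsilon\le1/10$.*

*(a) We have exactly $T_{\rm dec}=B+WAW^\top$. Here $B$ has bandwidth $m$, $A$ is the Gram matrix of at most $r$ inducing points, and $W$ has at most two nonzero entries per row. However, for all $m\le M\le n/10$,*

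$$\mathsf{tied}_M(T_{\rm dec},\epsilon)\ge\min\Big\{\frac n{12},\ r\Big(c\,\frac mM\log\frac1\epsilon-C\Big)\Big\}.$$

*(b) We have $\mathsf{free}_m(T_{\rm echo},0)\le r$, but*

$$\mathsf{tied}_m(T_{\rm echo},\epsilon)\ge c\min\Big\{n,\sqrt{nr\log(1/\epsilon)}\Big\}.$$

*Proof.* See Appendix C. ∎

In part (a), a free band makes two-point interpolation exact, with Gaussian conditional mean weights. A tied band incurs the logarithm whatever low-rank term accompanies it. The free decomposition in part (b) has entries as large as about $2^{m/\ell}$, which cancel.

Table 1 combines the theorems. The lower bound in its first column comes from the Toeplitz matrix with an $r\times r$ identity block in its lower left corner and zeros elsewhere.

| Bandwidth of the convolution | $rm<n/4000$ | $rm\ge2n$ |
|---|---|---|
| $2m$ | $\Theta(r)$ | $\Theta(r\log(1/\epsilon))$ |
| $m$ | $\Theta(r)$ | $\sqrt{nr\log(1/\epsilon)}$, within a factor $O(\log(m/\epsilon))$ |

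**Table 1.** The worst-case tied rank at error $C\epsilon$, over Toeplitz contractions with $\mathsf{free}_m(T,\epsilon)\le r$. Here $\epsilon$ is below an absolute constant, and every entry is capped at $n$.

### 4.3 Identifiability

When $rm=O(n)$ and $r<n/16$, the convolution is also determined up to $O(\epsilon)$. This is a quick consequence of a Remez inequality and needs no incoherence.

**Proposition 2.** *Let $K_1,K_2$ be convolutions of bandwidth $m$ with $\operatorname{rk}_\epsilon(T-K_i)\le r<n/16$. Then $\|K_1-K_2\|\le3\epsilon\, e^{Crm/n}$.*

*Proof.* See Appendix C.4. ∎

## 5 Conclusion

A translation invariant matrix can be cheaper to approximate with a band that is not translation invariant. The saving is a constant factor when $rm\ll n$. When $rm\ge2n$, its worst case has order $\log(1/\epsilon)$ until the rank saturates, provided that the filter may be widened. Without widening, it can be polynomial in $m$.

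Our bounds leave a logarithmic gap for the unwidened filter, and they locate the threshold only up to a constant. The constants are large, and we report no experiments. The upper bounds control the rank of the second term but do not put it in SKI form.

# Appendix

## A Proof of Proposition 1

Rescale so that $\delta=1/2$. Associate with $X$ the positive definite form

$$Q_X(x,y)=\|x\|^2+\|y-Xx\|^2$$

on $\mathbb C^N\oplus\mathbb C^N$, and identify forms with their matrices. The group acts by $U\oplus U$, and the law of $Q_X$ is invariant.

**The mean form.** Minimize

$$\mathbb E\log\det(Q+Q_X)-\tfrac12\log\det Q$$

over invariant positive definite $Q$. There is $\kappa>0$ with $Q_X\succeq\kappa I$ for all values of $X$. The objective is therefore at least $\sum_i\log(\lambda_i^{1/2}+\kappa\lambda_i^{-1/2})$, where $\lambda_i$ are the eigenvalues of $Q$. Hence a minimizer exists.

At the minimizer, the gradient $\mathbb E(Q+Q_X)^{-1}-\frac12Q^{-1}$ is invariant and is orthogonal to all invariant Hermitian matrices. It is thus zero. Consequently

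$$R_X=(I+Q^{-1/2}Q_XQ^{-1/2})^{-1}\quad\text{satisfies}\quad0\prec R_X\prec I,\qquad\mathbb ER_X=\tfrac12I .$$

**Comparing two samples.** Let $k=\operatorname{rk}_{1/2}(X-X')$. Choose $X''$ with $\|X-X''\|\le1/2$ and $\operatorname{rank}(X''-X')=k$.

The matrix $\left(\begin{smallmatrix}5/4&1/2\\1/2&1\end{smallmatrix}\right)$ has norm less than $e^{1/2}$. The triangle inequality therefore gives $e^{-1/2}Q_X\preceq Q_{X''}\preceq e^{1/2}Q_X$. Inversion reverses order, and $u\mapsto(1+e^u)^{-1}$ is $\frac14$-Lipschitz. It follows that $\|R_X-R_{X''}\|\le1/8$.

The forms $Q_{X''}$ and $Q_{X'}$ agree on a subspace of codimension $k$. Their difference thus has at most $k$ eigenvalues of each sign. Since inversion reverses order and preserves the rank of a difference, the same holds for $R_{X''}-R_{X'}$, which has norm at most one. Hence every orthogonal projection $\Pi$ satisfies

$$|\operatorname{tr}\Pi(R_X-R_{X'})|\le\tfrac18\operatorname{rank}\Pi+k .$$

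Fix $X$, let $\bar k=\mathbb E_{X'}k$, and average over $X'$. Take $\Pi$ to be the spectral projection of $R_X$ for $(3/4,1]$ or for $[0,1/4)$. In either case $\frac14\operatorname{rank}\Pi\le\frac18\operatorname{rank}\Pi+\bar k$, so $\operatorname{rank}\Pi\le8\bar k$. Thus $Q\le3Q_X$ on a subspace $V_1$, and $Q_X\le3Q$ on a subspace $V_2$, each of codimension at most $8\bar k$.

**Recovering a matrix.** Define $Yx=\arg\min_yQ(x,y)$. This map is linear and commutes with $\mathcal G$. The vectors $x$ with $(x,Xx)\in V_1$ and $(x,Yx)\in V_2$ form a subspace of codimension at most $16\bar k$. On it,

$$\|x\|^2+\|(Y-X)x\|^2=Q_X(x,Yx)\le3Q(x,Yx)\le3Q(x,Xx)\le9\|x\|^2 .$$

Hence $\operatorname{rk}_3(X-Y)\le16\bar k$. Averaging over $X$ finishes the proof. ∎

## B Proofs Related to Theorem 1

Lemma 1 finds a circulant close to a typical window of the band. Lemma 2 transfers a banded circulant back to the full sequence. These give parts (a) and (b). Part (c) then shortens the filter of part (b), using Lemmas 3 and 4.

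Fix $B$ of bandwidth $m$ with $\operatorname{rk}_\epsilon(T-B)\le r$, and put

$$N=8m,\qquad\rho=rm/n,\qquad q=\lceil\log(1/\epsilon)\rceil .$$

Indices of $N\times N$ matrices are read modulo $N$. The *lag* of entry $(i,j)$ is the representative of $i-j$ in $(-4m,4m]$. For $m\le a\le n-9m$, define the window $X_a$ by

$$(X_a)_{i,i-t}=B_{a+i,\,a+i-t}\qquad(0\le i<N,\ |t|\le m),$$

with all other entries zero. Let $\Delta(a,b)=\operatorname{rk}_{3\epsilon}(X_a-X_b)$ and $\mathcal A=\{9m,\dots,n-17m\}$. Note that $|\mathcal A|\ge n/2$.

### B.1 Windows and gluing

**Lemma 1.** *There are a circulant $Y$ and an index $a_0\in\mathcal A$ such that $X=X_{a_0}$ satisfies*

$$\operatorname{rk}_{90\epsilon}(X-Y)+\operatorname{rk}_2X+\frac1{|\mathcal A|}\sum_{b\in\mathcal A}\Delta(a_0,b)\le4000\rho .$$

*Proof.* Let $B'$ be any square matrix of bandwidth $m$, with windows $X_a(B')$. Each window comes from the submatrix with rows $[a,a+8m)$ and columns $[a-m,a+9m)$ by folding columns modulo $N$. Folding is right multiplication by a matrix of norm $\sqrt2$. For $a$ in one residue class modulo $10m$, the direct sum of these submatrices is a submatrix of $B'$. Summing over classes gives

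$$\sum_a\operatorname{rk}_{\sqrt2\delta}X_a(B')\le10m\operatorname{rk}_\delta B'. \tag{1}$$

Since $\operatorname{rk}_{4/3}B\le r$, we obtain $\sum_a\operatorname{rk}_2X_a\le10mr$.

Next let $B'$ be the difference of the trailing and leading principal submatrices of $B$ of order $n-|s|$. The corresponding submatrices of $T$ coincide, so $\operatorname{rk}_{2\epsilon}B'\le2r$. By (1), for every integer $s$,

$$\sum_a\Delta(a,a+s)\le20mr, \tag{2}$$

where the sum runs over all $a$ for which both windows exist. For independent uniform $a,b\in\mathcal A$, this yields $\mathbb E\Delta(a,b)\le40mr/|\mathcal A|\le80\rho$.

For $0\le s<N$, define the rotation $(X_{a,s})_{ij}=(X_a)_{i+s,j+s}$. Its first $N-s$ rows are those of $X_{a+s}$. Its remaining rows are those of $X_{a+s-N}$. Both windows exist when $a\in\mathcal A$, so

$$\operatorname{rk}_{6\epsilon}(X_{a,s}-X_a)\le\Delta(a,a+s)+\Delta(a,a+s-N).$$

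By (2), the mean of the left side over uniform $a$ and $s$ is at most $80\rho$. Two independent rotated windows therefore satisfy

$$\mathbb E\operatorname{rk}_{15\epsilon}(X_{a,s}-X_{b,s'})\le240\rho .$$

Apply Proposition 1 to the group of cyclic shifts. It gives a circulant $Y$ with $\mathbb E\operatorname{rk}_{90\epsilon}(X_a-Y)\le3840\rho$, since rotation fixes $Y$. The sum in the lemma thus has mean at most $(3840+20+80)\rho$ over $a_0\in\mathcal A$. ∎

**Lemma 2.** *Let $Z$ be an $N\times N$ circulant whose kernel is supported on $|t|\le2m$. Let $K$ be the $n\times n$ convolution with that kernel. If $\operatorname{rk}_\delta(X-Z)\le k$, then*

$$\operatorname{rk}_{C(\delta+\epsilon)}(T-K)\le C(r+kn/m).$$

*Proof.* By Lemma 1, some residue class $\mathcal B\subset\mathcal A$ modulo $4m$ satisfies $\sum_{b\in\mathcal B}\Delta(a_0,b)\le1000r$.

For $b\in\mathcal B$, rows $[b,b+4m)$ of $B-K$ are supported on the $8m$ columns $[b-2m,b+6m)$. Up to a permutation of columns, this block equals the first $4m$ rows of $X_b-Z$. Its $\operatorname{rk}_{3\epsilon+\delta}$ is therefore at most $\Delta(a_0,b)+k$.

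Alternate blocks have disjoint columns, so the blocks form two direct sums. Let $D$ consist of all these rows of $B-K$. Then

$$\operatorname{rk}_{6\epsilon+2\delta}D\le R:=1000r+kn/(4m).$$

The rows of $D$ include $[13m,n-17m]$. Each remaining row is supported in the leading or trailing principal submatrix of order $20m$.

Compare either submatrix with the principal submatrix of $B-K$ on $[20m,40m)$, which is a submatrix of $D$. Since $K$ and $T$ are Toeplitz, the difference has $\operatorname{rk}_{2\epsilon}\le2r$. Each boundary piece thus has $\operatorname{rk}_{8\epsilon+2\delta}\le R+2r$. Adding $D$, the two boundary pieces and $T-B$ proves the claim. ∎

### B.2 Proof of part (a)

Here $4000\rho<1$, so Lemma 1 gives $\|X-Y\|\le90\epsilon$. Let $Z$ be the average of all rotations of $X$. It is a circulant that uses only the lags of $X$. Averaging gives $\|Z-Y\|\le90\epsilon$, and so $\|X-Z\|\le180\epsilon$. Apply Lemma 2 with $k=0$. ∎

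### B.3 Proof of part (b)

We use a standard cutoff made of iterated box filters. Let $u_w$ be the uniform probability density on $[-w/2,w/2]$. For an integer $p\ge1$, set

$$\phi_p=\mathbf 1_{[-7m/4,\,7m/4]}*u_{m/4}*u_{m/(4p)}^{*p}.$$

Then $\phi_p=1$ on $[-3m/2,3m/2]$ and $\phi_p=0$ outside $(-2m,2m)$. Differentiating each of the last $p$ factors, and separately multiplying Fourier transforms, gives

$$\|\phi_p^{(p)}\|_\infty\le\Big(\frac{8p}m\Big)^p,\qquad\Big|\int\phi_p(t)e^{-i\xi t}dt\Big|\le\frac{Cm}{1+m^2\xi^2}\min\Big\{1,\frac{8p}{m|\xi|}\Big\}^p. \tag{3}$$

**Making both matrices bounded.** Lemma 1 gives $\operatorname{rk}_{32}Y\le4000\rho$. Set the eigenvalues of $Y$ of modulus greater than $32$ to zero. The result is a circulant $Y_0$ with $\|Y_0\|\le32$ and $\operatorname{rk}_{90\epsilon}(X-Y_0)\le C\rho$.

Split the cycle into at most $16$ arcs of at most $\lceil m/2\rceil$ points each. Let $\mathcal M$ retain entry $(i,j)$ of a matrix when $j$ is within distance $m$ of the arc containing $i$, and erase it otherwise. This map is a sum of at most $16$ submatrix restrictions, and it fixes $X$. Thus $X_0=\mathcal M(Y_0)$ has lags $|t|\le3m/2$ and satisfies

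$$\|X_0\|\le C,\qquad\operatorname{rk}_{C\epsilon}(X-X_0)\le C\rho,\qquad\operatorname{rk}_{C\epsilon}(Y_0-X_0)\le C\rho .$$

**Tapering.** Let $\Phi$ multiply each entry of lag $t$ by $\phi_q(t)$. Expanding the $N$-periodization of $\phi_q$ in a Fourier series gives

$$\Phi(S)=\sum_{j\in\mathbb Z}c_j\,\Omega^jS\,\Omega^{-j},\qquad\Omega=\operatorname{diag}(e^{2\pi il/N})_{0\le l<N}.$$

By (3), $\sum_j|c_j|\le C$ and $\sum_{|j|>30q}|c_j|\le Ce^{-q}\le C\epsilon$.

Put $Z=\Phi(Y_0)$. This is a circulant with $\|Z\|\le C$ and lags $|t|<2m$. Since $\Phi$ fixes $X_0$, we have $Z-X_0=\Phi(Y_0-X_0)$. The terms with $|j|\le30q$ sum to a matrix of rank at most $Cq\rho$ plus an error of norm at most $C\epsilon$. The other terms have total norm at most $C\epsilon$, because $\|Y_0-X_0\|\le C$. Hence

$$\operatorname{rk}_{C\epsilon}(X-Z)\le Cq\rho, \tag{4}$$

and Lemma 2 gives $\operatorname{rk}_{C\epsilon}(T-K)\le Cqr$. ∎

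### B.4 Proof of part (c)

Let $\sigma$ be normalized arc length on the unit circle $\mathbb T$. Level sets below are subsets of $\mathbb T$.

**Lemma 3.** *If $g$ is a Laurent polynomial with exponents in $[-D,D]$ and $n\ge4D$, then*

$$\tfrac n2\,\sigma\{|g|>\sqrt2\delta\}\le\operatorname{rk}_\delta T_n(g)\le2n\,\sigma\{|g|>\delta\}.$$

*Proof.* For $\zeta\in\mathbb T$, the matrix $T_n(g(\zeta\,\cdot))$ is unitarily equivalent to $T_n(g)$. It is a submatrix of the circulant whose eigenvalues are the values $g(\zeta z)$ with $z^{2n}=1$. Averaging over $\zeta$ proves the upper bound.

For the lower bound, keep its middle $n'=n-2D\ge n/2$ rows and fold the columns modulo $n'$. Folding has norm at most $\sqrt2$. The result is the circulant whose eigenvalues are the values $g(\zeta z)$ with $z^{n'}=1$. Average over $\zeta$ again. ∎

Let $V_p$ be the Fourier multiplier $z^t\mapsto\phi_p(t)z^t$. By (3) and Fourier inversion, it has norm at most $C$ on $L^\infty(\mathbb T)$. The next lemma shows that a pole inside the disc can be imitated by a polynomial, except on a small set.

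**Lemma 4.** *Let $1\le p\le m$ and $|b|=e^{-2u}$ with $u>0$. There is a polynomial of degree less than $m$ that is within $3me^{-p}$ of $V_p[(z-b)^{-1}]$ on $\mathbb T$, outside a set of measure at most $C(p/m+\sqrt{up/m})$.*

*Proof.* By rotation we may take $b>0$. First discard the set where $|z-b|<24p/m$, which has measure at most $Cp/m$.

Let $\psi(t)=1-\phi_p(t)$ for $t>0$, and let $\psi(t)=0$ otherwise. With $x=b/z$,

$$(z-b)^{-1}-V_p[(z-b)^{-1}]=z^{-1}\sum_{t\ge1}\psi(t)x^{t-1}.$$

Multiplying the sum by $(1-x)^p$ replaces $\psi$ by its $p$th backward difference. That difference has at most $2m$ nonzero values, each of modulus at most $(8p/m)^p$ by (3). Since $|1-x|=|z-b|\ge24p/m$, the displayed quantity has modulus at most $2me^{-p}$.

Now put $\beta=p/m$, and define $\alpha\in(0,\pi/2)$ by $1/\cos\alpha=\cosh(u+\beta)/\cosh u$. Since $\beta\le1$,

$$1+\alpha^2/2\le\cosh\beta+\tanh u\sinh\beta\le1+\beta^2+2u\beta .$$

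Thus $\alpha\le C(\beta+\sqrt{u\beta})$. With $\mathsf C_m$ the Chebyshev polynomial, set

$$P(z)=z^{m/2}\,\mathsf C_m\Big(\frac{z^{1/2}+z^{-1/2}}{2\cos\alpha}\Big).$$

By parity, $P$ is a polynomial in $z$ of degree $m$. It satisfies $|P|\le1$ on $\mathbb T$ wherever $|\arg z|\ge2\alpha$. Also $P(b)=e^{-mu}\cosh(m(u+\beta))\ge e^p/2$.

Discard the arc $|\arg z|<2\alpha$. On what remains, the polynomial $(1-P(z)/P(b))/(z-b)$ differs from $(z-b)^{-1}$ by at most $2e^{-p}/|z-b|\le me^{-p}$. ∎

We now prove part (c). Put $p=\lceil4\log(m/\epsilon)\rceil$. By part (a), we may assume $\rho\ge1/4000$. We may also assume $p\le m$ and $qr\le n$, since otherwise the claimed bound exceeds $n$.

Take $Z$ and $K$ from B.3, and call their kernel $\kappa$. The part of $\hat\kappa$ with lags greater than $m$ is $z^{-m}F$, where

$$F(z)=\sum_{t=1}^m\kappa(m+t)z^{-t},\qquad\|F\|_\infty\le Cm .$$

**Step 1: few poles.** The Hankel matrix $(\kappa(m+1+i+j))_{i,j\ge0}$ of $F$ vanishes outside its leading $m\times m$ block. That block is the submatrix of $Z$ with rows $m+1+i$ and columns $-j$, on which $X$ is zero. By (4), it has at most $Cq\rho$ singular values exceeding $C\epsilon$.

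We use the AAK theorem [18] in the following form. If the Hankel matrix of $F\in L^\infty$ has at most $k$ singular values exceeding $\delta$, then $\|F-f/\Theta\|_\infty\le\delta$ for some $f\in H^\infty$ and some Blaschke product $\Theta$ of degree at most $k$.

Multiplying $f$ and $\Theta$ by $z$, we obtain

$$\|F-f/\Theta\|_\infty\le C\epsilon,\qquad\|f\|_\infty\le Cm,\qquad\Theta(0)=0,\qquad d:=\deg\Theta\le\min\{Cq\rho,2m\}.$$

**Step 2: simple poles with controlled residues.** We apply a Frostman shift. By change of variables,

$$\int_{|\gamma|<1}\ \sum_{\Theta(b)=\gamma}|\Theta'(b)|^{-2}\,dA(\gamma)=\pi .$$

So there is a regular value $\gamma$ with $\epsilon/(2m)\le|\gamma|\le\epsilon/m$ whose preimages $b_1,\dots,b_d$ satisfy $|\Theta'(b_j)|^{-1}\le2m/\epsilon$.

The $b_j$ are the zeros of the Blaschke product $(\Theta-\gamma)/(1-\bar\gamma\Theta)$. Evaluating it at $0$ gives $\prod_j|b_j|=|\gamma|$. Writing $|b_j|=e^{-2u_j}$, we get $\sum_ju_j\le p$. Moreover $\|F-f/(\Theta-\gamma)\|_\infty\le C\epsilon$, and

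$$\frac f{\Theta-\gamma}=f_1+\sum_{j=1}^d\frac{a_j}{z-b_j},\qquad f_1\in H^\infty,\qquad|a_j|\le Cm^2/\epsilon .$$

**Step 3: replacing the poles.** Apply $V_p$. It fixes $F$ and maps $f_1$ to a polynomial of degree less than $2m$. Replace each $V_p[(z-b_j)^{-1}]$ using Lemma 4. We obtain a polynomial $F_1$ of degree less than $2m$ with

$$|F-F_1|\le C\epsilon+Cm^4e^{-p}/\epsilon\le C\epsilon$$

outside an exceptional set. By Cauchy–Schwarz and $d\le2m$, that set has measure at most

$$C\sum_{j=1}^d\big(p/m+\sqrt{u_jp/m}\big)\le Cp\sqrt{d/m}\le Cp\sqrt{qr/n}.$$

In $\hat\kappa$, replace $z^{-m}F$ by $z^{-m}F_1$, whose exponents lie in $[-m,m]$. Treat the lags below $-m$ in the same way, by transposition. This gives a convolution $K'$ of bandwidth $m$. Lemma 3 yields $\operatorname{rk}_{C\epsilon}(K-K')\le Cp\sqrt{nrq}$. Adding $\operatorname{rk}_{C\epsilon}(T-K)\le Cqr\le C\sqrt{nrq}$ completes the proof. ∎

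## C Proofs Related to Theorem 2 and Proposition 2

A tied decomposition will give a polynomial that is small on most of $\mathbb T$, but large at every pole of the kernel's symbol inside the disc. Lemma 5 limits how often this can happen.

### C.1 A Remez inequality at several points

**Lemma 5.** *Let $P$ be a polynomial of degree at most $D$ with $\sigma\{|P|>\delta\}\le s<1/4$. There is a closed set $E_0\subset\mathbb T$ with $\sigma(E_0)\ge1-4s$ such that*

$$|P(z)|\le\delta\exp\big(6D\operatorname{dist}(z,E_0)\big)\qquad(z\in\mathbb C). \tag{5}$$

*Moreover, for every integer $\ell\ge1$:*

*(i) If $0<\lambda\le1$, some solution of $z^\ell=\lambda^\ell$ has $\log(|P(z)|/\delta)\le6D(1-\lambda+4\pi s/\ell)$.*

*(ii) If $s\le1/16$, some solution of $z^\ell=1/2$ has $\log(|P(z)|/\delta)\le CDs^2/\ell$.*

*Proof.* Let $E$ be the set $\{|P|\le\delta\}\subset\mathbb T$ with its isolated points removed. It is a finite union of arcs. Let $\omega$ be its equilibrium measure, and let

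$$G(z)=\int\log|z-\zeta|\,d\omega(\zeta)-\log\operatorname{cap}E$$

be its Green function. We use three classical facts [19]:

- $G$ is nonnegative and subharmonic on $\mathbb C$, and it vanishes on $E$.
- $|P|\le\delta e^{DG}$ on $\mathbb C$ (the Bernstein–Walsh inequality).
- $\omega$ is harmonic measure at infinity, so domain monotonicity gives $\omega\ge\sigma|_E$.

Thus $\nu=\omega-\sigma|_E$ is a positive measure of mass at most $s$. By the Hardy–Littlewood maximal inequality, all $z'\in\mathbb T$ outside a set of measure $3s$ satisfy $\nu(I)\le\sigma(I)$ for every arc $I$ centered at $z'$. Let $E_0$ be the closure of the set of such points in $E$.

At such a point, $\omega\{|\zeta-z'|<\tau\}\le2\sigma\{|\zeta-z'|<\tau\}\le\tau$. By Jensen's formula, the mean of $G$ on the circle of radius $t$ about $z'$ is

$$\int_0^t\omega\{|\zeta-z'|<\tau\}\,\frac{d\tau}\tau\le t .$$

Take $t=2|z-z'|$. The Poisson kernel of this circle at $z$ is at most $3$, so $G(z)\le6|z-z'|$. This proves (5).

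(i) Some $\ell$th root of unity is within $4\pi s/\ell$ of $E_0$. Otherwise $\mathbb T\setminus E_0$ would contain $\ell$ disjoint arcs, each of measure greater than $4s/\ell$. Multiply this root by $\lambda$ and apply (5).

(ii) We use a Marcinkiewicz integral. Write $\mathbb T\setminus E_0$ as a union of disjoint open arcs, with measures $s_i$ and midpoints $\zeta_i$. Dilate each arc about its midpoint by the factor $1/(8s)\ge2$. The dilated arcs cover measure at most $1/2$. For $z'$ outside them,

$$J(z'):=\int\frac{\operatorname{dist}(\zeta,E_0)}{|\zeta-z'|^2}\,d\sigma(\zeta)\le C\sum_i\frac{s_i^2}{|z'-\zeta_i|^2}.$$

The integral of the right side over these $z'$ is at most $C\sum_is_i^2(s/s_i)\le Cs^2$. Fix $z'$ with $J(z')\le Cs^2$, and let $z$ be the nearest solution of $z^\ell=1/2$.

Then $1/(2\ell)\le1-|z|\le1/\ell$ and $|z-z'|\le5/\ell$. So $|\zeta-z'|\le11|\zeta-z|$ for $\zeta\in\mathbb T$, and the Poisson kernel of the unit disc at $z$ is at most $C\ell^{-1}|\zeta-z'|^{-2}$. Subharmonicity of $\log|P|$ and (5) now give $\log(|P(z)|/\delta)\le CDJ(z')/\ell$. ∎

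### C.2 The decay kernel

Put $w=\ell h$. The definitions give $rm/(4n)\le\ell\le m/2$ and $m/2\le w\le m$.

**The free decomposition.** The matrix $T_{\rm dec}$ is the covariance of $\ell$ independent, interleaved, stationary Gaussian AR(1) chains with coefficient $\mu$. Take the $h$th, $2h$th, … point of each chain as inducing points. There are at most $n/h\le2n\ell/m\le r$ of them. Let $A$ be their covariance.

By the Markov property, the conditional mean of each variable involves at most its two neighboring inducing points. These weights form $W$, and $T_{\rm dec}-WAW^\top$ is the conditional covariance. Two variables are conditionally independent unless they lie in the same chain with no inducing point between them. The conditional covariance therefore has bandwidth at most $w\le m$.

**The lower bound.** Let $K$ be a convolution of bandwidth $M$ with kernel $\kappa$, and put $R=\operatorname{rk}_\epsilon(T_{\rm dec}-K)$. The symbol of the decay kernel is

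$$\hat k_{\rm dec}(z)=\frac{(1-\mu)^2}{(1-\mu z^\ell)(1-\mu z^{-\ell})}.$$

Define

$$g=(1-e^{-1}z^w)(1-e^{-1}z^{-w})(\hat k_{\rm dec}-\hat\kappa).$$

Since $\mu^h=e^{-1}$, the denominators cancel, and $g$ is a Laurent polynomial with exponents in $[-2M,2M]$. At every solution of $z^\ell=\mu$, the term containing $\hat\kappa$ vanishes. There,

$$g(z)=(1-\mu)^2\sum_{j<h}(\mu z^\ell)^j\sum_{j<h}(\mu z^{-\ell})^j=h\tanh\!\Big(\frac1{2h}\Big)(1-e^{-2})\ge\frac13 .$$

Let $J$ be the $n\times(n-w)$ matrix with columns $\mathbf e_j-e^{-1}\mathbf e_{j+w}$. Then $T_{n-w}(g)=J^*(T_{\rm dec}-K)J$ and $\|J\|^2\le2$. Lemma 3 gives $\sigma\{|g|>3\epsilon\}\le s:=3R/n$.

Suppose that $R<n/12$. Apply Lemma 5(i) to $z^{2M}g$, which has degree at most $4M$. Using $1-\lambda\le2/m$ and $\lambda^{2M}\ge e^{-4M/m}$, we obtain

$$\log\frac1{9\epsilon}\le C\frac Mm+C\frac{MR}{n\ell}\le C\frac Mm\Big(1+\frac Rr\Big).$$

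Rearranging proves Theorem 2(a). ∎

### C.3 The echo kernel

**The free decomposition.** Set $L_{ij}=2^{-(i-j-m)/\ell}$ if $\ell\mid(i-j-m)$ and $\lfloor i/m\rfloor>\lfloor j/m\rfloor$. Set $L_{ij}=0$ otherwise. Then $L$ agrees with $T_{\rm echo}$ whenever $|i-j|>m$.

Within each block of $m$ rows, rows that are congruent modulo $\ell$ are proportional. At most $n/m$ blocks are nonzero. Hence $\operatorname{rank}L\le\ell n/m\le r$.

**The lower bound.** Let $K$ be a convolution of bandwidth $m$ with kernel $\kappa$, and put $R=\operatorname{rk}_\epsilon(T_{\rm echo}-K)$. Since $\hat k_{\rm echo}=z^{-m}/(2z^\ell-1)$, we have

$$g:=(2z^\ell-1)(\hat k_{\rm echo}-\hat\kappa)=z^{-m}-(2z^\ell-1)\hat\kappa .$$

Thus $P=z^mg$ is a polynomial of degree at most $3m$. It equals $1$ at every solution of $z^\ell=1/2$.

Row $i$ of $T_{n-\ell}(g)$ is twice row $i+\ell$ minus row $i$ of $T_{\rm echo}-K$, restricted to the first $n-\ell$ columns. So $\operatorname{rk}_{3\epsilon}T_{n-\ell}(g)\le R$, and Lemma 3 gives $\sigma\{|P|>5\epsilon\}\le3R/n$.

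If $R\le n/48$, Lemma 5(ii) yields

$$\log\frac1{5\epsilon}\le\frac{CmR^2}{\ell n^2}\le\frac{CR^2}{nr}.$$

This proves Theorem 2(b). ∎

### C.4 Proof of Proposition 2

Write $K_1-K_2=T_n(g)$. Its $\operatorname{rk}_{2\epsilon}$ is at most $2r$, so Lemma 3 gives $\sigma\{|g|>3\epsilon\}\le s:=4r/n<1/4$. Apply (5) to $z^mg$. Every point of $\mathbb T$ is within $4\pi s$ of $E_0$. Hence

$$\|K_1-K_2\|\le\|g\|_\infty\le3\epsilon\,e^{Crm/n}.\qquad∎$$
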